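# Sharp Convergence Bounds for a Multiple-Point Globalization Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the globalization strategy of Öztoprak and Birbil, which uses the gradient at a rejected trial point to turn and shorten the step. They proved that its limit points are stationary. We obtain this conclusion under weaker assumptions and then determine its quantitative form. If the objective function has smoothness $r\ge2$ on $\mathbb R^n$, then a fixed ball contains $O(\epsilon^{-\gamma})$ iterates with gradient norm at least $\epsilon$, where $\gamma=1+\min\{1,(n-1)/(r-1)\}$. Thus, on infinitely differentiable nonconvex functions, the familiar bound $\epsilon^{-2}$ drops to $\epsilon^{-1-o(1)}$. This order is attained by every choice of first trial steps that the original theorem admits, up to a logarithmic factor when $r=n$. Our assumptions also admit longer first trial steps. For $r\ge3$, these replace $n$ by $n-1$ in the exponent, which is again sharp.

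**Keywords:** globalization strategy; unconstrained optimization; worst-case complexity; near-critical values

## 1. Introduction.

A step computed from a local model may be useless far from a solution, and a globalization strategy is the device that repairs it. Two questions arise for any such strategy: how poor may the proposed step be, and how long may the repaired method stay away from stationarity?

We answer these questions for the strategy of Öztoprak and Birbil (2018), applied to the problem
$$
\min_{x\in\mathbb R^n} f(x).
$$
Their main theorem assumes that $f$ is bounded below, that $\nabla f$ is Lipschitz continuous, and that the first trial step of each iteration is a sufficient descent step of length comparable to the gradient. It concludes that the limit points of the iterates $x_k$ are stationary. By compactness, this is the same as saying that
$$
N(R,\epsilon):=\#\{k:\ \|x_k\|\le R,\ \|\nabla f(x_k)\|\ge\epsilon\}
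$$
is finite for all $R,\epsilon>0$.

We leave the algorithm unchanged. Theorem 1 shows that the lower bound on $f$ can be dropped, together with either the Lipschitz condition or the upper bound on the first trial step. Our main result, Theorem 2, states that $N(R,\epsilon)=O(\epsilon^{-\gamma(n,r)})$ for functions of smoothness $r>1$, where
$$
\gamma(n,r):=\max\Big\{1,\frac1{r-1}\Big\}+\min\Big\{1,\frac{n-1}{r-1}\Big\}. \tag{1}
$$
For $r\ge3$ and $n\ge2$, first trial steps of length about $\|\nabla f(x_k)\|^{1/2}$ lower the exponent to $\gamma(n-1,r)$. Theorem 3 shows that the first exponent is exact for $r\ge2$ and the second for $r\ge3$. For example, take functions of two variables with a Lipschitz Hessian. The worst case has order $\epsilon^{-3/2}$ for every rule that the original theorem covers, and order $\epsilon^{-1}$ for the longer steps.

The general nonconvex guarantees for related strategies have order $\epsilon^{-2}$. Donnini et al. (2025) prove such a bound for searches along curves, and Diouane et al. (2026) for trust-region methods under generalized smoothness. Birbil et al. (2021) analyze a stochastic variant of the present strategy with a single model step. Gratton et al. (2025) refine $O(\epsilon^{-2})$ to $o(\epsilon^{-2})$ for a fixed function. Yashtini (2016) treats the gradient method with Hölder gradients, where the exponent is $r/(r-1)$. The exponent 2 is usually regarded as tight, but the iterates are unbounded in the example of Cartis et al. (2010), and the dimension grows with $1/\epsilon$ in that of Carmon et al. (2020).

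The closest faster rate that we know is due to Josz (2023), who obtains a smallest gradient norm of $o(1/k)$ for the gradient method on functions definable in an o-minimal structure. We assume no such structure. To our knowledge, the exponent (1) for $r>n$ is new even for the gradient method. Our bounds concern this type of descent method and not the oracle complexity of the problem. Other algorithms beat $\epsilon^{-2}$ by subdividing a low-dimensional domain (Vavasis, 1993; Bubeck and Mikulincer, 2020) or by evaluating higher derivatives (Birgin et al., 2017).

Our upper bounds combine a decrease estimate for the inner iterations with the quantitative Sard theorem of Yomdin (1983). The saving of one dimension needs an additional estimate of the curvature near the stationary set. Our lower bounds follow the idea of Whitney (1935), whose function is nonconstant on a connected set of critical points. They use a Peano-type curve as the floor of a valley. Winding valleys also appear in the lower bounds of Vavasis (1993) and Bubeck and Mikulincer (2020).

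Section 2 recalls the strategy and proves the convergence results. Section 3 gives the matching lower bounds, and Section 4 lists what remains open. Two auxiliary proofs are deferred to Appendix A.

## 2. Convergence of the Globalization Strategy.

We first fix the notation. Outer iteration $k$ produces trial steps $s_k^0,s_k^1,\dots$, all measured from $x_k$. We write
$$
f_k:=f(x_k),\qquad g_k:=\nabla f(x_k),\qquad y_k^t:=\nabla f(x_k+s_k^t)-g_k .
$$
The parameters are $\rho,\eta\in(0,1)$. A trial step is accepted when
$$
f(x_k+s_k^t)-f_k\le\rho\,g_k^\top s_k^t. \tag{2}
$$
After a rejection, the next trial step minimizes a regularized two-point model. With $s=s_k^t$ and $y=y_k^t$, it is
$$
s_k^{t+1}=-\|s\|^2\bar B^{-1}g_k,\qquad 
\bar B=\Big(\|s\|\big(\|y\|+\eta^{-1}\|g_k\|\big)-y^\top s\Big)I+sy^\top+ys^\top. \tag{3}
$$

> **Algorithm 1: Outline** (Öztoprak and Birbil, 2018)
>
> For $k=0,1,\dots$, as long as $g_k\ne0$:
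> 1. Choose a first trial step $s_k^0$ and set $t=0$.
> 2. While (2) fails, compute $s_k^{t+1}$ by (3) and increase $t$ by one.
> 3. Set $s_k=s_k^t$ and $x_{k+1}=x_k+s_k$.

The original theorem requires constants $M_0,\lambda_0>0$ with
$$
\|s_k^0\|\le M_0\|g_k\|,\qquad -g_k^\top s_k^0\ge\lambda_0\|g_k\|^2. \tag{4}
$$
Its lower bound on $\|s_k^0\|$ follows from (4). The arXiv version prints the second inequality in the opposite direction, but its proof uses the form above. Under the printed form, the steps $s_k^0=(-1)^k\|g_k\|e_2$ would be accepted forever on $f(x)=(e_1^\top x)^2/2$.

We shall use the spectrum of $\bar B$, which Öztoprak and Birbil computed, in the following form. Let $u=s/\|s\|$ and $v=y/\|y\|$, where $v$ is any unit vector if $y=0$. Then
$$
\bar B=\|s\|\big(\eta^{-1}\|g_k\|I+\|y\|P\big),\qquad P:=(1-u^\top v)I+uv^\top+vu^\top. \tag{5}
$$
The matrix $P$ annihilates $u-v$, doubles $u+v$, and multiplies vectors orthogonal to both by $1-u^\top v$. Hence $0\preceq P\preceq2I$, and
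$$
\|s_k^{t+1}\|\le\eta\|s_k^t\|,\qquad 
-g_k^\top s_k^{t+1}\ge\frac{\eta\|g_k\|\,\|s_k^t\|}{1+2\eta\|y_k^t\|/\|g_k\|}. \tag{6}
$$

### 2.1 Continuously Differentiable Objective Function.

The original analysis loses a constant factor at each inner iteration. We observe that only the last two rejections matter. From now on, $\theta:=(1-\rho)/2$.

**Lemma 1.** *Let $f$ be continuously differentiable and $g_k^\top s_k^0<0$. Suppose that $\Delta>0$ satisfies*
$$
\|\nabla f(x_k+s)-g_k\|\le\theta\|g_k\|\max\{1,\|s\|/\Delta\}\quad\text{whenever }\|s\|\le\|s_k^0\|. \tag{7}
$$
*Then at most $1+\lceil\log_{1/\eta}\max\{1,\|s_k^0\|/\Delta\}\rceil$ trial steps are rejected, and*
$$
f_k-f_{k+1}\ge\frac{\rho\eta^2}{4}\min\big\{-g_k^\top s_k^0,\ \Delta\|g_k\|\big\}.
$$

*Proof.* We drop the index $k$. By (6), no trial step is longer than $s^0$. By (7), the denominator in (6) is therefore at most $2\max\{1,\|s^t\|/\Delta\}$. This gives
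$$
\|g\|\,\|s^{t+1}\|\ge-g^\top s^{t+1}\ge\frac\eta2\|g\|\min\{\|s^t\|,\Delta\}. \tag{8}
$$
Suppose that $s^t$ is rejected and $\|s^t\|\le\Delta$. Then $\|g\|\|s^{t+1}\|\le\eta\|g\|\|s^t\|\le-2g^\top s^{t+1}$. Integrating (7) along $s^{t+1}$, we obtain
$$
f(x+s^{t+1})-f(x)\le g^\top s^{t+1}+\theta\|g\|\|s^{t+1}\|\le(1-2\theta)g^\top s^{t+1}=\rho\,g^\top s^{t+1}.
$$
So $s^{t+1}$ is accepted. Since $\|s^t\|\le\eta^t\|s^0\|$, the bound on the number of rejections follows.

Let $s^T$ be the accepted step. If $T=0$, the decrease estimate follows from (2). If $T=1$, it follows from (2), (8) and $\|g\|\|s^0\|\ge-g^\top s^0$. If $T\ge2$, then $\|s^{T-2}\|>\Delta$, because otherwise $s^{T-1}$ would have been accepted. Applying (8) twice gives $\|s^{T-1}\|\ge\eta\Delta/2$ and then $-g^\top s^T\ge\eta^2\Delta\|g\|/4$. Now (2) completes the proof. ∎

The lemma allows us to work with the following assumptions.

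**(A)** There is $\lambda_0>0$ such that $-g_k^\top s_k^0\ge\lambda_0\min\{\|g_k\|,1\}^2$ for all $k$.

**(B)** At least one of the following holds:

- There is a constant $G$ with $\|\nabla f(x)\|\le G(1+\|x\|)$ for all $x$.
- For every $R$, the steps $s_k^0$ with $\|x_k\|\le R$ are bounded.

The original hypotheses imply (A) and both alternatives of (B). If $\nabla f$ is continuous, either alternative gives, for every $R$, a constant $H\ge1$ such that
$$
\|\nabla f(x_k+s)-g_k\|\le H\max\{1,\|s\|\}\quad\text{whenever }\|x_k\|\le R,\ \|s\|\le\|s_k^0\|. \tag{9}
$$

**Theorem 1.** *Let $f$ be continuously differentiable, and let (A) and (B) hold. Then all inner loops of Algorithm 1 are finite, and $\nabla f$ vanishes at every limit point of $\{x_k\}$.*

*Proof.* Fix $R>0$ and $\epsilon\in(0,1]$. By uniform continuity, there is $\delta\in(0,1]$ such that $\|\nabla f(x+s)-\nabla f(x)\|\le\theta\epsilon$ for $\|x\|\le R$ and $\|s\|\le\delta$. For $\|s\|\ge\delta$, the right side of (9) is at most $H\|s\|/\delta$. Hence (7) holds with $\Delta=\theta\epsilon\delta/H$ at every iteration counted by $N(R,\epsilon)$.

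Since $R$ and $\epsilon$ are arbitrary, Lemma 1 shows that all inner loops are finite and that $\{f_k\}$ decreases. It also shows that the iterations counted by $N(R,\epsilon)$ each lower $f$ by at least a fixed positive amount. Their values $f_k$ are therefore uniformly separated. As $f$ is bounded on the ball of radius $R$, we conclude that $N(R,\epsilon)<\infty$. ∎

The linear growth in (B) cannot be relaxed. Let $f$ be an even, strictly convex, differentiable function on $\mathbb R$ with $f'(x)/x\to\infty$, and let $x_0=2$. At a point $x_k\in[1,2]$, take $s_k^0=-\Theta$. For large $\Theta$, this step satisfies (A) and is rejected. By (3),
$$
s_k^1=-\frac{\eta\Theta}{1+2\eta|y_k^0|/|g_k|}\longrightarrow0\qquad\text{as }\Theta\to\infty .
$$
We can thus choose $\Theta=\Theta_k$ so that $s_k^1$ is accepted and $|s_k^1|\le2^{-k-1}$. The iterates then converge to a nonstationary point of $[1,2]$.

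### 2.2 Smoother Objective Function.

For $r>1$, let $j=\lceil r\rceil-1$. We write $f\in\mathcal H^r$ if $f$ is $j$ times differentiable and its derivatives of order $j$ are locally Hölder continuous with exponent $r-j$. Thus $r=2$ means a locally Lipschitz gradient, and $r=3$ means a locally Lipschitz Hessian. The $\mathcal H^r$ norm on a set is the least common bound on the partial derivatives of orders $0,\dots,j$ and on these Hölder constants. The norm on the whole space is denoted by $\|f\|_r$.

In this subsection, $c$ and $C$ are positive constants that may change from line to line. They depend only on $n$, $r$, $R$, $\rho$, $\eta$, the constants in the assumptions, and the $\mathcal H^r$ norm of $f$ on a ball determined by these quantities.

The proof of Theorem 1 lets the values $f_k$ fill a whole interval. A smooth function, however, takes few values at points where its gradient is small. To make this precise, fix $\epsilon\in(0,1]$ and set
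$$
\delta:=\epsilon^{1/(r-1)},\qquad \Sigma:=\{x:\ \|x\|\le R,\ \|\nabla f(x)\|\le2\epsilon\}.
$$
Divide $\mathbb R^n$ into a grid of cubes of side $\delta$, and let $\mathcal Q$ be the family of cubes that meet $\Sigma$. Clearly $|\mathcal Q|\le C\delta^{-n}$. The next lemma is due to Yomdin (1983). Appendix A derives the form that we need from his theorem on polynomials.

**Lemma 2.** *Let $f\in\mathcal H^r$. For each $Q\in\mathcal Q$, the set $f(\Sigma\cap Q)$ can be covered by $C$ intervals of length $\epsilon\delta$.*

Long steps help only where the curvature is small. We therefore show that it is small in most cubes of $\mathcal Q$. Let $h_Q$ be the largest absolute value of an entry of $\nabla^2f$ at the center of $Q$.

**Lemma 3.** *If $f\in\mathcal H^r$ with $r\ge3$, then $\sum_{Q\in\mathcal Q}(h_Q+\delta)\le C\delta^{1-n}$.*

*Proof.* Let $H_2\ge1$ bound the second partial derivatives of $f$ and their Lipschitz constants on the ball of radius $R+3n$. The terms $\delta$, and the cubes with $h_Q<8nH_2\delta$, contribute at most $C\delta|\mathcal Q|\le C\delta^{1-n}$.

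Consider a cube $Q\in\mathcal Q$ with center $z$ and $h_Q\ge8nH_2\delta$. Choose $i,l$ with $|\partial_l\partial_if(z)|=h_Q$. Since $r\ge3$, we have $\epsilon\le\delta^2$. Comparing $z$ with a point of $\Sigma\cap Q$ gives
$$
|\partial_if(z)|\le2\delta^2+\tfrac12n\delta\,(h_Q+nH_2\delta)\le n\delta h_Q .
$$
On the segment $\{z+te_l:|t|\le2n\delta\}$, the derivative $\partial_l\partial_if$ keeps its sign and has absolute value at least $h_Q/2$. Hence $\partial_if$ has a zero $\zeta_Q$ on this segment, and $h_Q\le2|\partial_l\partial_if(\zeta_Q)|$.

Now fix $i$, $l$ and a line parallel to $e_l$ through cube centers. Consider the cubes centered on this line for which the pair $(i,l)$ was chosen. Each zero serves at most $4n+1$ of them. Let $\psi$ be the restriction of $\partial_if$ to the line, and let $t_1<\dots<t_p$ be the distinct zeros that are used. By Rolle's theorem, $\psi'$ vanishes between $t_a$ and $t_{a+1}$. Therefore $|\psi'(t_a)|\le H_2(t_{a+1}-t_a)$ for $a<p$, while $|\psi'(t_p)|\le H_2$. Adding these inequalities yields
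$$
\sum_{a=1}^p|\psi'(t_a)|\le H_2(2R+6n+1).
$$
So the cubes under consideration contribute at most $C$. There are at most $C\delta^{1-n}$ choices of $i$, $l$ and the line. ∎

The longer first trial steps that we consider satisfy
$$
\|s_k^0\|\le M_0\|g_k\|^{1/2},\qquad -g_k^\top s_k^0\ge\lambda_0\|g_k\|^{3/2}. \tag{10}
$$
An example is $s_k^0=-g_k/\|g_k\|^{1/2}$, which needs no knowledge of $r$. Such steps satisfy (A) and (B), but they violate (4) as the gradient becomes small.

**Theorem 2.** *Let $f\in\mathcal H^r$ with $r>1$, let $R>0$, and let $\gamma$ be given by (1). The iterates of Algorithm 1 satisfy the following bounds for all $\epsilon\in(0,1]$.*

*(a) Under (A) and (B), we have $N(R,\epsilon)\le C\epsilon^{-\gamma(n,r)}$.*

*(b) If $r\ge3$, $n\ge2$ and (10) holds, then $N(R,\epsilon)\le C\epsilon^{-\gamma(n-1,r)}$.*

*Proof.* (a) Put $\nu=\min\{r-1,1\}$. After enlarging $H$, we may replace the right side of (9) by $H\max\{\|s\|^\nu,\|s\|\}$. Let $\Delta=(\theta\epsilon/H)^{1/\nu}$. Then $H\|s\|^\nu=\theta\epsilon(\|s\|/\Delta)^\nu$. Moreover, $H\|s\|\le\theta\epsilon\|s\|/\Delta$, because $\Delta\le\Delta^\nu$. Thus (7) holds at every iteration counted by $N(R,\epsilon)$, and Lemma 1 gives
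$$
f_k-f_{k+1}\ge c\,\epsilon^{1+1/\nu}.
$$
Since $\{f_k\}$ decreases, the values at these iterations are separated by this amount. In particular,
$$
N(R,\epsilon)\le C\epsilon^{-1-1/\nu}. \tag{11}
$$

Next, let $\mathcal K(\epsilon)$ be the set of indices with $\|x_k\|\le R$ and $\epsilon\le\|g_k\|<2\epsilon$. The corresponding iterates lie in $\Sigma$. By Lemma 2 and the separation of the values, each cube contains at most $C(1+\delta\epsilon^{-1/\nu})$ of them. Using $\delta\ge\epsilon^{1/\nu}$, we get
$$
|\mathcal K(\epsilon)|\le C\delta^{1-n}\epsilon^{-1/\nu}=C\epsilon^{-1/\nu-(n-1)/(r-1)}.
$$
We also have
$$
N(R,\epsilon)\le N(R,1)+\sum_{i\ge0:\ 2^i\epsilon\le1}|\mathcal K(2^i\epsilon)|. \tag{12}
$$
The first term is bounded by (11), and the sum is bounded by a geometric series. Hence $N(R,\epsilon)\le C\epsilon^{-1/\nu-(n-1)/(r-1)}$. Taking the smaller of this bound and (11) proves (a).

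(b) Let $k\in\mathcal K(\epsilon)$ and $x_k\in Q$. Since $\epsilon^{1/2}\le\delta$, condition (10) gives $\|s_k^0\|\le2M_0\delta$. On the ball of this radius around $x_k$, the gradient is Lipschitz continuous with a constant $L_Q=C(h_Q+\delta)$. So (7) holds with $\Delta=\theta\epsilon/L_Q$, and Lemma 1 yields
$$
f_k-f_{k+1}\ge c\min\Big\{\epsilon^{3/2},\frac{\epsilon^2}{h_Q+\delta}\Big\}=\frac{c\,\epsilon^2}{h_Q+\delta}.
$$
By Lemma 2, the number of indices $k\in\mathcal K(\epsilon)$ with $x_k\in Q$ is at most
$$
C\Big(1+\frac{\delta(h_Q+\delta)}{\epsilon}\Big)\le 2C\,\frac{\delta(h_Q+\delta)}{\epsilon}.
$$
Summing over the cubes with Lemma 3, we find
$$
|\mathcal K(\epsilon)|\le C\delta^{2-n}\epsilon^{-1}=C\epsilon^{-1-(n-2)/(r-1)}.
$$
By (12), a bound of the same order holds for $N(R,\epsilon)$. Together with (11), where now $\nu=1$, this proves (b). ∎

If the iterates are bounded, for instance because the initial sublevel set is bounded, then part (a) gives
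$$
\min_{i\le k}\|g_i\|=O\big(k^{-1/\gamma(n,r)}\big)\qquad\text{and}\qquad\sum_k\|g_k\|^p<\infty\quad\text{for all }p>\gamma(n,r).
$$
For an infinitely differentiable function, the series therefore converges for every $p>1$.

Lemma 1 also controls the work inside the counted iterations. For $r\ge2$, we may take $\Delta$ proportional to $\|g_k\|$ under either (4) or (10). Each counted iteration then uses $O(1)$ evaluations under (4), and $O(\log(2/\epsilon))$ evaluations under (10).

### 2.3 Relationship with Line Search and Trust-Region Methods.

The classical theorem for line searches assumes bounded directions (Bertsekas, 1999), and it fails under (A) and (B) alone. To see this, take $f(x)=\|x\|^2/2$ on $\mathbb R^2$ and $s_k^0=-x_k+(k+1)x_k^\perp$, where $x_k^\perp$ is $x_k$ rotated by a right angle. Then $-g_k^\top s_k^0=\|g_k\|^2$. Every point $x$ on the search line satisfies
$$
\|x\|^2\ge\Big(1-\frac1{1+(k+1)^2}\Big)\|x_k\|^2,
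$$
and the product of these factors is positive. So no choice of step lengths brings the iterates to the solution. With the same rule for $s_k^0$, Algorithm 1 converges linearly by Lemma 1.

In this respect the strategy resembles a trust-region method, with Lemma 1 in the role of the Cauchy decrease. Suppose that $f$ is bounded below and $\nabla f$ is $L$-Lipschitz. Let $s_k^0=-D_k^{-1}g_k$, where the $D_k$ are arbitrary symmetric positive definite matrices. Lemma 1 with $\Delta=\theta\|g_k\|/L$ gives the dimension-free bound
$$
\sum_k\min\Big\{\frac1{\|D_k\|},\frac\theta L\Big\}\|g_k\|^2\le\frac{4(f_0-\inf f)}{\rho\eta^2}.
$$
The smallest eigenvalue of $D_k$ plays no role. In particular, $\inf_k\|g_k\|=0$ whenever $\|D_k\|$ grows at most linearly in $k$. This is the counterpart of the trust-region theorem of Powell (1984).

## 3. Worst-Case Performance.

We now show that the exponents in Theorem 2 cannot be lowered. Throughout this section $r\ge2$, and we write
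$$
\Psi_m(\epsilon):=\begin{cases}\epsilon^{-\gamma(m,r)},& r\ne m,\\ \epsilon^{-2}\big(\log(1/\epsilon)\big)^{-m},& r=m.\end{cases}
$$
The difficult function has a narrow valley whose floor descends with slope about $\epsilon$. We want to fold as much of this valley as possible into the unit ball. Smoothness limits the folding, since distant parts of the floor have different heights and must be kept apart. The next lemma provides the valley. Its proof is in Appendix A.

**Lemma 4.** *Let $m\ge1$, $r\ge2$ and $K>0$. There are $c,C>0$ such that, for every sufficiently small $\delta>0$, there is a smooth unit-speed curve $\Gamma:[0,\ell]\to\mathbb R^m$ with the following properties.*

*(i) If $r\ne m$, then $\ell\ge c\,\delta^{-\min\{m,r\}}$. If $r=m$, then $\ell\ge c\,(\delta\log(1/\delta))^{-m}$.*

*(ii) The points $\Gamma(\tau)+\omega$ with $0<\tau<\ell$, $\omega\perp\Gamma'(\tau)$ and $\|\omega\|<2$ form an open set $U$, and $\delta U$ lies in the ball of radius $1/2$ about the origin. On $U$, both $\tau$ and $\omega$ are well-defined smooth functions, with*
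$$
\tfrac12\le\|\nabla\tau\|\le2,\qquad\nabla\big(\tfrac12\|\omega\|^2\big)=\omega\perp\nabla\tau .
$$

*(iii) Let $T\subset U$ be the set where $1\le\tau\le\ell-1$ and $\|\omega\|\le1$. A segment of length at most $1/4$ that starts in $T$ stays in $U$. Moreover, there is a function $\phi_0$ on $\mathbb R^m$ with $\|\phi_0\|_r\le C$ and*
$$
\phi_0(\delta w)=\delta^r\Big(-\tau(w)+\frac K2\|\omega(w)\|^2\Big)\qquad\text{for }w\in T.
$$

We next show that descent methods with short steps cannot climb out of this valley. The conditions that we need are
$$
\|s_k\|\le M\|g_k\|\quad\text{and}\quad f_k-f_{k+1}\ge\mu\|g_k\|^2\qquad\text{whenever }0<\|g_k\|\le1. \tag{13}
$$

**Lemma 5.** *Let $m\ge1$, $r\ge2$ and $M,\mu,a>0$. There is $c>0$ such that, for every sufficiently small $\epsilon$, there is a function $\phi$ on $\mathbb R^m$ with $\|\phi\|_r\le a$ and the following property. Let $f$ be either $\phi$ or the function $(w,z)\mapsto\phi(w)+z^2/2$ on $\mathbb R^{m+1}$. For a suitable $x_0$, every sequence $x_{k+1}=x_k+s_k$ that obeys (13) satisfies*
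$$
\|x_k\|\le1\quad\text{and}\quad\|g_k\|\ge\epsilon\qquad\text{for all }k\le c\,\Psi_m(\epsilon).
$$

*Proof.* We treat both cases together, setting $z=0$ in the first. Let $\beta=2M/\mu$, $K=4\beta$ and $b=2\epsilon$. Let $\alpha\in(0,1]$ be a small constant, and define $\delta$ by $b=\alpha\delta^{r-1}$. The constants $C$ below depend on neither $\alpha$ nor $\epsilon$. We fix $\alpha$ first. Then we take $\epsilon$ so small that Lemma 4 applies, $\delta\le1$ and $\ell\ge8$. Since $r\ge2$, we have $b\le\alpha\delta$.

Set $\phi=\alpha\phi_0$, so that $\|\phi\|_r\le a$ for small $\alpha$, and start at $x_0=(\delta\Gamma(\ell/2),0)$. At a point $(w,z)$, we evaluate $\tau$, $\nabla\tau$ and $\omega$ at $w/\delta$. When $w/\delta$ is in the interior of $T$, Lemma 4 gives
$$
\|\nabla f\|^2=b^2\|\nabla\tau\|^2+b^2K^2\|\omega\|^2+z^2. \tag{14}
$$
The height above the valley floor is
$$
W:=f+b\delta\tau=\tfrac12b\delta K\|\omega\|^2+\tfrac12z^2 .
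$$
Suppose that iterate $k$ has $w_k/\delta\in U$ and
$$
|\tau_k-\ell/2|\le\ell/4,\qquad W_k\le b\delta K/8. \tag{15}
$$
This is true for $k=0$, where $W_0=0$. By (15), $\|\omega_k\|\le1/2$ and $z_k^2\le b\delta K/4$. Thus (14) yields $\epsilon^2\le\|g_k\|^2\le C\alpha\delta^2$. For small $\alpha$, it follows that $\|x_k\|\le1$, $\|g_k\|\le1$ and $\|s_k\|\le\delta/4$. Along the step, $\tau$ changes by at most $1/2$ and $\|\omega\|$ by at most $1/4$, so $w_{k+1}/\delta\in T$. Using (13), we obtain
$$
\delta|\tau_{k+1}-\tau_k|\le2M\|g_k\|,\qquad W_{k+1}-W_k\le\mu\|g_k\|\big(\beta b-\|g_k\|\big). \tag{16}
$$

If $\|g_k\|\ge\beta b$, then $W_{k+1}\le W_k$. Otherwise, (14) gives $\|\omega_k\|\le1/4$ and $|z_k|\le\beta b$. In that case, for small $\alpha$,
$$
W_{k+1}\le\frac{b\delta K}{32}+Cb^2\le\frac{b\delta K}{32}+C\alpha b\delta\le\frac{b\delta K}8 .
$$
The second inequality in (15) is therefore passed on to the next iterate in both cases.

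If the first inequality in (15) never fails, we are done. Otherwise, let $k^*$ be the first index at which it fails, and put $S=\sum_{k<k^*}\|g_k\|$. We sum both parts of (16) and use $W_{k^*}\ge0=W_0$. This gives
$$
S\ge\frac{\delta\ell}{8M},\qquad \sum_{k<k^*}\|g_k\|^2\le\beta bS .
$$
By the Cauchy–Schwarz inequality, $S^2\le k^*\beta bS$. Hence $k^*\ge\delta\ell/(8M\beta b)$. Since $b=2\epsilon$ and $\delta$ is a constant multiple of $\epsilon^{1/(r-1)}$, part (i) of Lemma 4 shows that $k^*>c\,\Psi_m(\epsilon)$ for some $c>0$. ∎

Under (4), Lemma 5 applies almost directly. Under (10), we spend one coordinate on a direction of large curvature, which forces the inner iterations to shorten each step.

**Theorem 3.** *Fix $n$, $r\ge2$ and $\rho,\eta\in(0,1)$.*

*(a) Let $0<\lambda_0\le M_0$. There is $c>0$ such that, for every sufficiently small $\epsilon$, there are a function $f$ with $\|f\|_r\le1$ and a point $x_0$ with the following property. Every run of Algorithm 1 from $x_0$ that obeys (4) has $\|x_k\|\le1$ and $\|g_k\|\ge\epsilon$ for all $k\le c\,\Psi_n(\epsilon)$.*

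*(b) Let $r\ge3$ and $n\ge2$. There is $c>0$ such that, for every sufficiently small $\epsilon$, there is a function $f(w,z)=\phi(w)+z^2/2$ with $\|\phi\|_r\le1$ and the following property. Some run of Algorithm 1 obeys (10) with $M_0=1$ and $\lambda_0=1/2$, and has $\|x_k\|\le1$ and $\|g_k\|\ge\epsilon$ for all $k\le c\,\Psi_{n-1}(\epsilon)$.*

*Proof.* We use the fact that $\|\phi\|_r\le a$ makes $\nabla\phi$ Lipschitz continuous with constant $na$.

(a) Choose $a\le1$ with $naM_0^2\le2(1-\rho)\lambda_0$. If $\|f\|_r\le a$ and (4) holds, then
$$
f(x_k+s_k^0)-f_k\le g_k^\top s_k^0+\tfrac12naM_0^2\|g_k\|^2\le\rho\,g_k^\top s_k^0 .
$$
So all first trial steps are accepted, and (13) holds with $M=M_0$ and $\mu=\rho\lambda_0$. We apply Lemma 5 with $m=n$.

(b) Let $f(w,z)=\phi(w)+z^2/2$ with $\|\phi\|_r\le a$, where $a\le1/(10n)$. Write $-g_k/\|g_k\|=(d\cos\psi,\pm\sin\psi)$ with a unit vector $d\in\mathbb R^{n-1}$ and $\psi\in[0,\pi/2]$. With the same sign, choose
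$$
s_k^0=\|g_k\|^{1/2}\Big(\frac{\sqrt3}2d,\ \pm\frac12\Big).
$$
Since $\cos(\psi-\pi/6)\ge1/2$, this step satisfies (10) with the stated constants. The gradient of $f$ is 1-Lipschitz. Hence Lemma 1 with $\Delta=\theta\|g_k\|$ gives the second inequality of (13) with $\mu=\rho\eta^2\theta/4$. We claim that the first inequality holds with $M=450$ when $a$ is small enough.

Call a trial step $s$ *long* if $\|s\|\ge450\|g_k\|$. Call it *tilted* if the last coordinate of $u=s/\|s\|$ satisfies $0.4\le|u_n|\le0.6$. The first trial step is tilted. All trial steps have $g_k^\top s<0$, so a long tilted step is rejected, because
$$
f(x_k+s)-f_k\ge-\|g_k\|\|s\|+\tfrac12(0.16-na)\|s\|^2>0 .
$$

Let $s$ be a rejected tilted step. Its gradient difference is $y=\|s\|(u_ne_n+\zeta)$ with $\|\zeta\|\le na$. Put $v=y/\|y\|$ and $\xi=(u-v)/\|u-v\|$. If $\zeta=0$, then
$$
\|y\|=|u_n|\,\|s\|,\qquad u^\top v=|u_n|,\qquad|\xi_n|=\sqrt{(1-|u_n|)/2}\in\big[\sqrt{0.2},\sqrt{0.3}\big].
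$$
By continuity and compactness, we can fix $a$, depending only on $n$, so that in all cases
$$
\|y\|\ge\|s\|/3,\qquad u^\top v\le2/3,\qquad 0.44\le|\xi_n|\le0.56 .
$$
By (5), $\xi$ is an eigenvector of $\bar B$, and the eigenvalues of $\bar B$ on $\xi^\perp$ are at least $\|s\|\|y\|/3\ge\|s\|^2/9$. By (3), the component of the next trial step orthogonal to $\xi$ therefore has norm at most $9\|g_k\|$. If that step is long, this component is at most $0.02$ of its length, and so the step is tilted.

The lengths of the trial steps decrease. By induction, every long trial step is therefore tilted and rejected. This proves the claim, and Lemma 5 with $m=n-1$ completes the proof. ∎

The functions in Theorem 3 are bounded below and have Lipschitz gradients, so they meet the original hypotheses. Their norms on any fixed ball are bounded independently of $\epsilon$, so the constants of Theorem 2 apply to all of them at once. Part (a) holds for every way of choosing steps that satisfy (4), including quasi-Newton steps with eigenvalues in a fixed positive interval. Consequently, when $n\ge2$, $r\ge3$ and $r>n-1$, the steps (10) have a strictly smaller worst-case exponent than any rule covered by the original theorem.

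## 4. Conclusion and Future Research.

We have extended the convergence theorem of Öztoprak and Birbil and replaced its qualitative conclusion by a count of the iterations spent away from stationarity in a bounded region. The worst-case exponent is $\gamma(n,r)$ for $r\ge2$, and it is $\gamma(n-1,r)$ for the longer steps when $r\ge3$.

Several questions remain open. Our upper and lower bounds differ by a power of $\log(1/\epsilon)$ when $r=n$, and for the longer steps when $r=n-1$. For $1<r<2$, we have proved only the upper bound. Theorem 3(b) uses one particular rule satisfying (10), so other such rules may do better. Finally, the constants in Theorem 2 grow quickly with the dimension. The improvement over $\epsilon^{-2}$ concerns a fixed dimension and a small tolerance, and we have not examined numerically at which tolerances it becomes visible.

## Appendix A. Omitted Proofs.

**Lemma 2.** *Let $f\in\mathcal H^r$. For each $Q\in\mathcal Q$, the set $f(\Sigma\cap Q)$ can be covered by $C$ intervals of length $\epsilon\delta$.*

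*Proof.* We use the quantitative Sard theorem for polynomials (Yomdin, 1983; Yomdin and Comte, 2004, Chapter 1):

> There is a number $Y(n,j)$ with the following property. Let $p$ be a polynomial of degree at most $j$ on $\mathbb R^n$, let $B$ be a ball of radius $\varrho$, and let $\beta>0$. Then $\{p(x):x\in B,\ \|\nabla p(x)\|\le\beta\}$ can be covered by $Y(n,j)$ intervals of length $\beta\varrho$.

Let $p$ be the Taylor polynomial of $f$ of degree $j=\lceil r\rceil-1$ at the center of $Q$. On $Q$, we have
$$
|f-p|\le C\delta^r=C\epsilon\delta,\qquad\|\nabla f-\nabla p\|\le C\delta^{r-1}=C\epsilon .
$$
Thus $\|\nabla p\|\le C\epsilon$ on $\Sigma\cap Q$, which lies in a ball of radius $\sqrt n\,\delta$. The theorem covers $p(\Sigma\cap Q)$ by $Y(n,j)$ intervals of length $C\epsilon\delta$. We enlarge each of them by $C\epsilon\delta$ at both ends and divide it into intervals of length $\epsilon\delta$. ∎

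**Lemma 4.** *For $m\ge1$, $r\ge2$, $K>0$ and all sufficiently small $\delta$, there is a curve $\Gamma$ with the properties (i)–(iii) listed in Section 3.*

*Proof.* All constants in this proof depend only on $m$, $r$ and $K$.

*Step 1: a lattice path.* We construct paths $\Pi_0,\Pi_1,\dots$ along the edges of $\mathbb Z^m$. Each lies in a box $\prod_i[0,D_i]$ and joins the origin to the opposite corner. The path $\Pi_0$ is a single point.

Given $\Pi_q$, let $i=1+(q\bmod m)$ and $G_q=\lceil3^{q/r}\rceil$. Place three copies of its box along axis $i$, with gaps of width $G_q$ between them. Reflect the middle copy by $x_l\mapsto D_l-x_l$ in all coordinates $l\ne i$. The end of each of the first two copies of the path now differs from the start of the next by $G_qe_i$. Joining these points by two straight connectors gives $\Pi_{q+1}$.

The lengths satisfy $\ell_{q+1}=3\ell_q+2G_q$. Since $1\le G_q\le2\cdot3^{q/2}$, we have $3^q-1\le\ell_q\le4\cdot3^q$. We claim that the length of the portion between any two vertices $p,p'$ satisfies
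$$
\operatorname{arc}(p,p')\le12\,\|p-p'\|_1^r. \tag{17}
$$
Assume this for $\Pi_q$, and take two vertices of $\Pi_{q+1}$. There are three cases.

- If the portion between them contains a whole connector, their $i$th coordinates differ by at least $G_q$. Then (17) follows from $\ell_{q+1}\le12\cdot3^q\le12G_q^r$.
- If the portion lies inside a connector, (17) is immediate.
- Otherwise, it consists of a piece of one copy, with ends $\bar p$ and $\bar p'$, and pieces of connectors of total integer length $t\ge0$. The connectors lead away from that copy along axis $i$, so $\|p-p'\|_1=\|\bar p-\bar p'\|_1+t$. Hence $\operatorname{arc}(p,p')\le12\|\bar p-\bar p'\|_1^r+t\le12\|p-p'\|_1^r$.

This proves (17). In particular, the paths do not intersect themselves.

The path $\Pi_{mJ}$ has length at least $3^{mJ}-1$, and each side of its box is at most
$$
C\,3^J\sum_{l<J}3^{l(m/r-1)} .
$$
This quantity is $O(3^J)$ if $r>m$, $O(3^{mJ/r})$ if $r<m$, and $O(J3^J)$ if $r=m$. For every large $D$, we can therefore choose $J$ so that the path lies in $[0,D]^m$ and has length at least $cD^{\min\{m,r\}}$ when $r\ne m$, or $c(D/\log D)^m$ when $r=m$.

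*Step 2: the curve and its tube.* Round each corner, within distance $1/10$ of it, using one fixed smooth convex planar arc that joins the two edges smoothly. Then dilate the curve by a large constant factor, and let $\Gamma$ be its arc-length parametrization. The derivatives of $\Gamma$ of each positive order are bounded independently of $D$. By (17),
$$
|\tau-\tau'|\le C\big(1+\|\Gamma(\tau)-\Gamma(\tau')\|\big)^r. \tag{18}
$$

Nonadjacent edges of the lattice path are at distance at least one. For a large enough dilation, we therefore have $\|\Gamma''\|\le1/10$, and any two points of $\Gamma$ at distance less than 4 bound a portion that meets at most one rounded corner. The tangent turns by at most a right angle on this portion, so its length is less than $4\sqrt2<6$.

Suppose that a point $w$ has two representations $\Gamma(\tau)+\omega=\Gamma(\tau')+\omega'$ as in (ii). Then $|\tau-\tau'|<6$, and both parameters are critical points of $t\mapsto\frac12\|w-\Gamma(t)\|^2$. Between them, the second derivative of this function is $1-(w-\Gamma)^\top\Gamma''\ge1-8/10>0$. Hence $\tau=\tau'$.

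By the implicit function theorem, $U$ is open, the functions $\tau$ and $\omega=w-\Gamma(\tau)$ are smooth on it, and
$$
\nabla\tau=\frac{\Gamma'(\tau)}{1-\omega^\top\Gamma''(\tau)},\qquad\nabla\big(\tfrac12\|\omega\|^2\big)=\omega .
$$
Taking $D=c/\delta$ with a small constant $c$ gives (i) and (ii). These formulas also show that the derivatives of $F:=-\tau+K\|\omega\|^2/2$ of each positive order are bounded on $U$, independently of $\delta$.

Consider a segment of length at most $1/4$ that starts in $T$. As long as it stays in $U$, it stays in the compact subset of $U$ where $1/2\le\tau\le\ell-1/2$ and $\|\omega\|\le5/4$. So it cannot leave $U$.

*Step 3: the extension.* Let $j=\lceil r\rceil-1$, and let $F_{w'}$ be the Taylor polynomial of $F$ of degree $j$ at $w'$. We claim that, for all $w,w'\in T$ and all multi-indices $\kappa$ with $|\kappa|\le j$,
$$
|\partial^\kappa F(w)-\partial^\kappa F_{w'}(w)|\le C\|w-w'\|^{r-|\kappa|}. \tag{19}
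$$
If $\|w-w'\|\le1/4$, this follows from Taylor's theorem in $U$, since $j+1\ge r$. If $\|w-w'\|>1/4$, then (18) gives $|F(w)-F(w')|\le C\|w-w'\|^r$. Every other term on the left of (19) is a bounded derivative times a monomial in $w-w'$ of degree at most $j-|\kappa|$. These terms obey the required bound as well.

The function $w\mapsto\delta^rF(w/\delta)$ satisfies (19) on $\delta T$ with the same constant. Its derivatives of orders $1,\dots,j$ are bounded there. Its values are also bounded, because (18) gives $\ell\le C\delta^{-r}$. We now apply Whitney's extension theorem in the following form (Stein, 1970, Chapter VI, Theorem 4):

> Suppose that the derivatives of orders $0,\dots,j$ prescribed on a closed subset of $\mathbb R^m$ are bounded by $C$ and satisfy (19). Then they are the restrictions of the derivatives of a function $\phi_0$ on $\mathbb R^m$ with $\|\phi_0\|_r\le C'C$, where $C'$ depends only on $m$ and $r$.

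This gives (iii). ∎

## References

Bertsekas, D. P. (1999). *Nonlinear Programming*, 2nd ed. Athena Scientific.

Birbil, Ş. İ., Martin, Ö., Onay, G., and Öztoprak, F. (2021). Bolstering stochastic gradient descent with model building. arXiv:2111.07058.

Birgin, E. G., Gardenghi, J. L., Martínez, J. M., Santos, S. A., and Toint, Ph. L. (2017). Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Mathematical Programming*, 163:359–368.

Bubeck, S. and Mikulincer, D. (2020). How to trap a gradient flow. In *Conference on Learning Theory*.

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120.

Cartis, C., Gould, N. I. M., and Toint, Ph. L. (2010). On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*, 20:2833–2852.

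Diouane, Y., Habiboullah, M. L., Khouna, A., and Orban, D. (2026). Complexity analysis of trust-region methods under $(\alpha,L_0,L_1)$-smoothness. arXiv:2609.33238.

Donnini, F., Lapucci, M., and Mansueto, P. (2025). Efficient globalization of heavy-ball type methods for unconstrained optimization based on curve searches. arXiv:2505.19705.

Gratton, S., Sim, C.-K., and Toint, Ph. L. (2025). Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $O(\epsilon^{-2})$. *Computational Optimization and Applications*.

Josz, C. (2023). Global convergence of the gradient method for functions definable in o-minimal structures. *Mathematical Programming*, 202:355–383.

Öztoprak, F. and Birbil, Ş. İ. (2018). An alternative globalization strategy for unconstrained optimization. *Optimization*, 67(3):377–392. arXiv:1705.05158.

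Powell, M. J. D. (1984). On the global convergence of trust region algorithms for unconstrained minimization. *Mathematical Programming*, 29:297–303.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Vavasis, S. A. (1993). Black-box complexity of local minimization. *SIAM Journal on Optimization*, 3:60–80.

Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Mathematical Journal*, 1:514–517.

Yashtini, M. (2016). On the global convergence rate of the gradient descent method for functions with Hölder continuous gradients. *Optimization Letters*, 10:1361–1370.

Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, 264:495–515.

Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834. Springer.
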